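# On the Limits of Convergence of the P-Algorithm with Derivatives for the Integrated Wiener Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the P-algorithm for the once-integrated Wiener process. The algorithm observes function values and derivatives, and samples where the probability of improving on the best observed value by a prescribed margin $\epsilon_n$ is greatest. For nonincreasing deterministic margins, we prove that it converges for every continuously differentiable function in the support of the model if and only if $\limsup n\epsilon_n>0$, and that it converges almost surely if and only if $\sum\epsilon_n=\infty$. It can therefore fail on a cubic polynomial with margins for which its derivative-free simplification converges for all continuous functions. No nonincreasing sequence gives mean error $o(n^{-5/2}\log n)$ under the model, and we exhibit one that attains the order $n^{-5/2}\log n$. With a cyclic sequence the error is almost surely at most $\exp(-n^{1/5})$ for large $n$.

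**Key words:** Global optimization, Statistical models, Integrated Wiener process, Lower bounds

## 1. Introduction

The P-algorithm (Kushner, 1964; Žilinskas, 1985) places each observation where a statistical model gives the greatest probability of an improvement of at least $\epsilon_n$. Calvin and Žilinskas (2001) constructed it for the integrated Wiener process, with observations of both the function and its derivative. Their analysis concerns a simplified algorithm in which the derivatives are ignored. They gave an error estimate of order $n^{-3/2}$ for constant margins, and proved convergence for all continuous functions when $n^{3/2}\epsilon_n\to\infty$. The algorithm with derivatives, and the gain in accuracy from decreasing margins, were examined only by experiment.

For the Wiener process, errors smaller than every power of $1/n$ are attained by a P-algorithm with data-dependent margins (Calvin, Hefter and Herzwurm, 2017) and by optimistic search (Grill, Valko and Munos, 2018). The lower bound of Calvin (2011) for integrated Wiener processes applies to all algorithms and does not exclude such rates. It is known from practice that small margins make the search too local (Jones, 2001), and Yarotsky (2013) proved that the expected improvement algorithm can fail for analytic models. We know of no earlier sharp convergence condition or exact rate for the P-algorithm with derivatives.

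We show that the convergence theorem of Calvin and Žilinskas does not extend to the algorithm with derivatives. With $\epsilon_n=n^{-5/4}$, for example, that algorithm fails on a cubic polynomial, and it fails with positive probability under its own model. We find the conditions that replace $n^{3/2}\epsilon_n\to\infty$. We then show that nonincreasing deterministic margins can improve the order $n^{-3/2}$ to $n^{-5/2}\log n$, and no further.

In these statements improvement is measured from the best observed value, as in the pseudocode of Calvin and Žilinskas. Their text measures it from the minimum of the conditional mean. The two rules agree for the Wiener process but not for its integral, and we treat both. For $\epsilon_n=An^{-a}$ the mean error has exact order $n^{-a-3/2}(\log n)^{3/2}$, when $0<a\leqslant1$ for the first rule and when $0<a<3/2$ for the second. Our lower bounds concern these two rules, not arbitrary algorithms.

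Section 2 defines the algorithm. Section 3 gives the conditions for convergence and the counterexamples. Lower bounds on the error are proved in Section 4 and matching upper bounds in Section 5. Section 6 shows that monotonicity of the margins is essential. The estimates needed for the process near its minimum are derived in the Appendix.

## 2. The P-Algorithm

Let $X$ be a Wiener process and $Y(t)=\int_0^tX(s)\,ds$. The support of $Y$ is
$$F=\{f\in C^1([0,1]):f(0)=f'(0)=0\}.$$
For $f\in F$ we observe $f$ and $f'$ at points $t_0=0,t_1,t_2,\ldots$. Let $M$ be the minimum of $f$ and $t^*$ a minimizer, and put
$$m_n=\min_{i\leqslant n}f(t_i),\qquad \Delta_n=m_n-M.$$
The algorithm *converges* if $\Delta_n\to0$. Since $Y(t)$ has mean $0$ and variance $t^3/3$, the first point chosen is $t_1=1$.

For $n\geqslant1$ the points $t_0,\ldots,t_n$ divide $[0,1]$ into $n$ subintervals. Given the observations, $Y(t)$ is normal with mean $\mu_n(t)$ and variance $\sigma_n^2(t)$. Here $\mu_n$ is the piecewise cubic Hermite interpolant, and $\sigma_n^2(a+s)=s^3(T-s)^3/(3T^3)$ on a subinterval $[a,a+T]$ (Calvin and Žilinskas, 2001, Section 2). If $d_n(t)$ is the distance from $t$ to $\{t_0,\ldots,t_n\}$, then
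$$\tfrac15d_n(t)^{3/2}\leqslant\sigma_n(t)\leqslant d_n(t)^{3/2}.\tag{2.1}$$

Fix a deterministic sequence of positive numbers $\{\epsilon_n\}$. The point $t_{n+1}$ maximizes the conditional probability that $Y(t)<M_n-\epsilon_n$. That is, it attains
$$z_n=\min_{t:\,d_n(t)>0}\frac{\mu_n(t)-M_n+\epsilon_n}{\sigma_n(t)}.\tag{2.2}$$
In the *record version* $M_n=m_n$. In the *mean version* $M_n=\min_t\mu_n(t)\leqslant m_n$. The ratio tends to $+\infty$ at the observation points, so the minimum exists. Ties are broken by any measurable rule based on the observations.

Put $\delta_n=d_n(t_{n+1})$. The points $t_{n+1}$ with $\delta_n>x$ are more than $x$ from each other and from $0$ and $1$. Hence
$$\#\{n\geqslant1:\delta_n>x\}<1/x,\qquad x>0.\tag{2.3}$$

We need three interpolation estimates. On a subinterval $[a,b]$ of length $T$, with $r=s/T$ and $q=(f(b)-f(a))/T$,
$$\mu_n(a+s)-f(a)-f'(a)s=T\big[(3r^2-2r^3)(q-f'(a))-r^2(1-r)(f'(b)-f'(a))\big].$$
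By this identity and its mirror image, for either endpoint $v$ and all $t\in[a,b]$,
$$|\mu_n(t)-f(v)-f'(v)(t-v)|\leqslant\frac{4(t-v)^2}{T}\operatorname{osc}(f';[a,b]),\tag{2.4}$$
where osc denotes the maximum minus the minimum. If $|f'|\leqslant G$ and $v$ is the nearer endpoint, it follows that
$$|\mu_n(t)-f(v)|\leqslant5Gd_n(t).\tag{2.5}$$
If $\omega$ is a concave modulus of continuity for $f'$, then $\omega(s)/s$ is nonincreasing, and (2.4) gives
$$|\mu_n(t)-f(t)|\leqslant5d_n(t)\,\omega(d_n(t)).\tag{2.6}$$

The letters $c$ and $C$ denote positive constants, independent of $n$, whose values may change.

## 3. Conditions for Convergence

In this section we consider the record version. Suppose that the slope at the best point is $x\ne0$. At a small distance $s$ downhill the ratio in (2.2) is about $\sqrt3(\epsilon_n-|x|s)/s^{3/2}$, which is least at $s=3\epsilon_n/|x|$. This suggests that a step gains only about $3\epsilon_n$, however much is available. The first lemma gives a rigorous form of this observation.

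Let $S_n=\epsilon_1+\cdots+\epsilon_n$, with $S_0=0$, and let $g(t)=9t^3-10t^2$.

LEMMA 3.1. *If $K\geqslant10^9S_n$, $f\in F$ and $\|f'-Kg'\|_\infty\leqslant K/4$, then the record version has $\Delta_n\geqslant K/10$.*

*Proof.* The hypothesis gives $|f'|\leqslant8K$, $f(1)\leqslant-3K/4$, and $f'\geqslant K$ on $[0.8,1]$. We show by induction on $k\leqslant n$ that
$$\min\{t_1,\ldots,t_k\}\geqslant1-S_{k-1}/(100S_n).$$
This holds for $k=1$. Assume it for some $k<n$, and call the left side $b$. Then $b\geqslant0.99$, $m_k=f(b)$, and $[0,b]$ is a subinterval. For $s=4\epsilon_k/K$, (2.4) gives
$$\mu_k(b-s)\leqslant m_k-Ks+64Ks^2/b\leqslant m_k-2\epsilon_k.$$
Thus $z_k\leqslant-\epsilon_ks^{-3/2}=-K/(4\sqrt s)$. On the other hand, (2.5) and (2.1) at $t_{k+1}$ give $z_k\geqslant-200K/\sqrt{\delta_k}$. Therefore
$$\delta_k\leqslant800^2s\leqslant\epsilon_k/(100S_n).$$
If $0$ were a nearest observation point to $t_{k+1}$, then (2.5) would give $\mu_k(t_{k+1})\geqslant-0.4K>m_k$, contrary to $z_k<0$. Hence $t_{k+1}\geqslant b-\delta_k$, which completes the induction. Finally, $\Delta_n\geqslant f(0.99)-f(0.8)\geqslant K/10$. ∎

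The Cameron–Martin formula and symmetry give
$$P(\|X-Kg'\|_\infty\leqslant K/4)\geqslant\exp\Big(-\frac{K^2}2\int_0^1g''(t)^2dt\Big)\,P(\|X\|_\infty\leqslant K/4).$$
Taking $K=\max\{1,10^9S_n\}$, we obtain absolute constants $c$ and $C_1$ such that, for $f=Y$,
$$P(\Delta_n\geqslant1/10)\geqslant c\exp(-C_1S_n^2).\tag{3.7}$$

THEOREM 3.2. *Consider the record version with bounded margins. If $\sum\epsilon_n=\infty$, it converges for every $f\in F$ with a Hölder continuous derivative, and hence almost surely for $Y$. If $\sum\epsilon_n<\infty$, it fails to converge for a cubic polynomial in $F$, and with positive probability for $Y$.*

*Proof.* The second assertion follows from Lemma 3.1 with $K=10^9\sum\epsilon_n$. The polynomial is $Kg$.

Now let $f\in F$, and suppose that the observation points are not dense. Then $\inf_nd_n(t)>0$ for some $t$, and evaluating the ratio in (2.2) there shows that $z_n\leqslant C$ for all $n$. Since $f(t_{n+1})\geqslant m_{n+1}$, (2.1) and (2.6) give
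$$\epsilon_n\leqslant m_n-m_{n+1}+5\delta_n\omega(\delta_n)+C\delta_n^{3/2}.\tag{3.8}$$
By (2.3), $\sum\delta_n^{1+\alpha}<\infty$ for every $\alpha>0$. If $f'$ is Hölder continuous, the right side of (3.8) is therefore summable. So $\sum\epsilon_n=\infty$ forces the points to be dense. ∎

For the cubic, $\mu_n=f$ for all $n\geqslant1$. The algorithm thus fails even though its conditional mean is exactly the objective function.

Convergence on all of $F$ requires a stronger condition. By the next theorem, $\epsilon_n=1/(n\log(n+1))$ does not suffice.

THEOREM 3.3. *Let $\{\epsilon_n\}$ be nonincreasing. The record version converges for every $f\in F$ if and only if $\limsup n\epsilon_n>0$.*

*Proof.* Suppose that the points are not dense for some $f\in F$, so that (3.8) holds. We count the exceptional steps, as Bull (2011) does for expected improvement. Among the indices $N\leqslant n<2N$, fewer than $N/3$ have $\delta_n>3/N$, and at most $N/3$ have $m_n-m_{n+1}>3(m_N-m_{2N})/N$. Applying (3.8) to a remaining index gives
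$$N\epsilon_{2N}\leqslant3(m_N-m_{2N})+15\,\omega(3/N)+CN^{-1/2}\to0.$$
By monotonicity $n\epsilon_n\to0$. This proves sufficiency.

Conversely, let $n\epsilon_n\to0$. Multiplying $f$ and all margins by the same positive constant does not change the minimizers in (2.2). We may therefore assume that $n\epsilon_n\leqslant10^{-3}\theta_n^2$, where $\theta_n\in(0,1]$ is nonincreasing and tends to $0$. Put $\rho_n=2^{-n-2}$. Let $\phi(u)=(2+u)(1-u^2)^2$ for $|u|\leqslant1$, and $\phi(u)=0$ otherwise. Then $\phi\geqslant0$, $\phi(0)=2$, $\phi'(0)=1$ and $|\phi'|\leqslant6$.

We construct $f$ as the algorithm runs, starting from the zero function. If $t_n$, $n\geqslant1$, lies outside the closed supports of all bumps added so far, call it a *center* and add the bump
$$\theta_n\ell_n\,\phi\big((t-t_n)/\ell_n\big).$$
Here $0<\ell_n\leqslant10^{-3}\theta_n\rho_n$ is chosen so that the support avoids all earlier supports and observation points. If $t_n$ is not a center, add nothing. In either case report the value and derivative of the current sum at $t_n$.

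The supports are disjoint and $\theta_n\to0$, so the sum converges in $C^1$ to some $f\in F$, with $f\geqslant0$ and $|f'|\leqslant6$. This function agrees with all reported data, and $m_n=0$ for every $n$.

The set $D=\bigcup_{j\geqslant1}[t_j-\rho_j,t_j+\rho_j]$ has measure at most $1/2$. We claim that at each time $n$, *every subinterval not contained in $D$ has a center as its right endpoint*. This holds for $n=1$. Assume it for $n$, and let $[t_j-T,t_j]$ be such a subinterval. Then $T>\rho_j$, and by (2.4),
$$|\mu_n(t_j-s)-\theta_j(2\ell_j-s)|\leqslant48s^2/T,\qquad0\leqslant s\leqslant T.$$
Consequently
$$\mu_n>0\ \text{ on }[t_j-\ell_j,t_j],\qquad\mu_n(t_j-\theta_jT/100)\leqslant-0.003\,\theta_j^2T.\tag{3.9}$$
One of these subintervals has $T\geqslant1/(2n)$, so $\min\mu_n<-\epsilon_n$. It follows that $z_n<0$ and $\mu_n(t_{n+1})<0$.

Let $t_{n+1}$ split $[a,b]$. The claim is clearly preserved if $[a,b]\subset D$ or if $t_{n+1}$ is a center. In the remaining case $b$ is a center, and $t_{n+1}$ lies in the support of the bump at an earlier center $t_j$. If $t_{n+1}<t_j$, then $b$ lies in that support too. Hence $b=t_j$, and (3.9) contradicts $\mu_n(t_{n+1})<0$. So $t_j\leqslant a<t_{n+1}$, and $[a,t_{n+1}]\subset D$. This proves the claim.

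We have shown that $\mu_n(t_{n+1})<0$ for all $n$. If the points were dense, then $\mu_n\to f$ uniformly by (2.6). As $f(1)>0$, some neighborhood of $1$ would then contain only finitely many points, a contradiction. Hence some open interval is never observed. Change $f$ smoothly inside it so that the minimum becomes negative. The observations are unaffected, and the algorithm does not converge. ∎

These examples depend on measuring improvement from the record. In the mean version the numerator in (2.2) is at least $\epsilon_n$, so if the points are not dense then $\epsilon_n\leqslant C\delta_n^{3/2}$. By (2.3), $\delta_n\leqslant2/n$ infinitely often. The condition $n^{3/2}\epsilon_n\to\infty$ therefore does imply convergence of the mean version on $F$.

## 4. Lower Bounds

From now on $f=Y$. All constants in this section are absolute. Put
$$G=1+\sup_{t\ne u}\frac{|X(t)-X(u)|}{\sqrt{|t-u|\log(e/|t-u|)}}.$$
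Then $|X|\leqslant G$ and $|Y|\leqslant G$. By Lévy's modulus of continuity and Fernique's theorem, $P(G>x)\leqslant Ce^{-cx^2}$.

As in Calvin and Žilinskas (2001, Section 4), the spacing of the observations is governed by the integral
$$I(\eta)=\int_0^1W(t)^{-2/3}dt,\qquad W(t)=Y(t)-M+\eta.$$
We need its size as $\eta\to0$. Define
$$L_h=\{t:Y(t)\leqslant M+h^{3/2}\},$$
$$\Omega(h)=\max\{|X(u)-X(t)|:t\in L_h,\ u\in[0,1],\ |u-t|\leqslant h\}.$$
Let $B$ be the event $\{M<\min(Y(0),Y(1))\}$, which has positive probability. We write $|L_h|$ for Lebesgue measure and $\|\xi\|_p=(E|\xi|^p)^{1/p}$. The following lemma is proved in the Appendix.

LEMMA 4.1. *For $h>0$ and $0<\eta\leqslant1/8$,*
$$\big\||L_h|\big\|_2\leqslant Ch,\qquad\|\Omega(h)\|_8\leqslant Ch^{1/2},\qquad\|I(\eta)\|_2\leqslant C\log(1/\eta).$$
*Moreover, $P\big(B\cap\{I(\eta)\leqslant\kappa\log(1/\eta)\}\big)\to0$ as $\kappa\to0$, uniformly in $\eta$.*

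We next show that a short subinterval cannot be created until many observations have been made.

LEMMA 4.2. *In either version, if $\epsilon_k\geqslant\eta\geqslant240Gh$ and $\delta_k\leqslant h$, then $I(\eta)\leqslant16kh\eta^{-2/3}$.*

*Proof.* Put $\epsilon'=m_k-M_k+\epsilon_k\geqslant\eta$. By (2.5), the numerator in (2.2) at $t_{k+1}$ is at least $\epsilon'-5Gh\geqslant\epsilon'/2$. Hence $z_k\geqslant\epsilon'/(2h^{3/2})$.

Let $t$ belong to a subinterval of length $T$. At its midpoint, $\sigma_k\geqslant T^{3/2}/15$ and $\mu_k\leqslant Y(t)+4GT$. The ratio in (2.2) is at least $z_k$ there, so
$$\epsilon'(T/h)^{3/2}\leqslant30\,(Y(t)-M+4GT+\epsilon').$$
Multiplying by $\eta/\epsilon'\leqslant1$ gives
$$\eta(T/h)^{3/2}\leqslant30W(t)+120GT.$$
If $T\geqslant h$, the last term is at most half the left side. Thus $\eta(T/h)^{3/2}\leqslant60W(t)$, and this holds trivially if $T<h$. Each of the $k$ subintervals therefore contributes at most $60^{2/3}h\eta^{-2/3}$ to $I(\eta)$. ∎

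THEOREM 4.3. *There are $c>0$ and $n_0$ such that the following holds for either version. If $n\geqslant n_0$, $n^{-2}\leqslant\eta\leqslant1/8$, and $\epsilon_k\geqslant\eta$ for all $k\leqslant n$, then*
$$P\Big(\Delta_n\geqslant c\,\eta\Big(\frac{\log(1/\eta)}n\Big)^{3/2}\Big)\geqslant c.$$

*Proof.* Let $q=P(B)$ and $h=\kappa\eta^{2/3}\log(1/\eta)/n$. Note that $h/\eta\leqslant2\kappa n^{-1/3}\log n$. By Lemma 4.1 we can choose $\kappa$ small, and then $\lambda$ and $n_0$ large, so that each of the conditions
$$I(\eta)>16nh\eta^{-2/3},\qquad\Omega(h)\leqslant\lambda h^{1/2},$$
$$240Gh\leqslant\eta,\qquad\min(Y(0),Y(1))>M+h^{3/2}$$
fails on a subset of $B$ of probability at most $q/10$. If $P(\Delta_n\geqslant h^{3/2})\geqslant q/10$, we are done. Otherwise there is an event $B'$, of probability at least $q/2$, on which all four conditions hold and $\Delta_n<h^{3/2}$.

Let $\hat t$ be the first observation point with value $m_n$. Let $\Gamma$ be the event that $0<\hat t<1$ and all $n$ subintervals are longer than $h$. By Lemma 4.2 and the fourth condition, $B'\subset\Gamma$. On $\Gamma$ choose $u=\hat t\pm h/2$ so that $X(\hat t)(u-\hat t)\leqslant0$. Both $\Gamma$ and $u$ are determined by the observations, and $\sigma_n(u)\geqslant h^{3/2}/15$.

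On $B'$ we have $\hat t\in L_h$, and so $Y(u)\leqslant m_n+\lambda h^{3/2}$. Let $\pi$ be the conditional probability of this inequality given the observations, with $\pi=0$ off $\Gamma$. Then $E\pi\geqslant q/2$, so $P(\pi\geqslant q/4)\geqslant q/4$.

Let $\Phi$ be the standard normal distribution function. When $\pi\geqslant q/4$, conditional normality shows that $Y(u)\leqslant m_n-h^{3/2}$ has conditional probability at least
$$\Phi\big(\Phi^{-1}(q/4)-15(\lambda+1)\big)>0.$$
Hence $P(\Delta_n\geqslant h^{3/2})\geqslant c$ in this case as well. ∎

In particular, whenever $n^{3/2}\epsilon_n\to\infty$, both versions have $E\Delta_n\geqslant cn^{-3}(\log n)^{3/2}$ for large $n$. For the record version we can combine Theorem 4.3, which applies to large margins, with (3.7), which applies to small ones.

THEOREM 4.4. *There is $c_0>0$ such that, for every nonincreasing sequence $\{\epsilon_n\}$, the record version satisfies*
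$$\limsup_{n\to\infty}\frac{n^{5/2}}{\log n}E\Delta_n\geqslant c_0.$$
*Moreover, $n^{5/2}\Delta_n$ is not bounded in probability.*

*Proof.* Let $\beta=C_1^{-1/2}$. If $S_n\leqslant\beta\sqrt{\log n}$ for infinitely many $n$, then (3.7) gives $E\Delta_n\geqslant c/n$ for those $n$. Otherwise, since
$$\sum_{k=2}^n\frac1{k\sqrt{\log k}}\sim2\sqrt{\log n},$$
we have $\epsilon_n\geqslant\beta/(3n\sqrt{\log n})$ for infinitely many $n$. By monotonicity, Theorem 4.3 applies at all large such $n$ with $\eta=\beta/(3n\sqrt{\log n})$. It gives $E\Delta_n\geqslant c_0n^{-5/2}\log n$.

If $\sum\epsilon_n<\infty$, the last assertion follows from (3.7). If not, then $\epsilon_n\geqslant n^{-1}(\log n)^{-5/4}$ infinitely often. For all large such $n$, Theorem 4.3 gives $n^{5/2}\Delta_n\geqslant c(\log n)^{1/4}$ with probability at least $c$. ∎

## 5. Convergence Rate

We now show that the lower bounds are attained. Put $\psi(s)=s^{3/2}\sqrt{\log(e/s)}$, which is increasing and at most $s$ on $[0,1]$. Either $t^*$ is an endpoint, and so has been observed, or $X(t^*)=0$. Together with (2.6), this gives
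$$|\mu_k(t)-Y(t)|\leqslant5G\psi(d_k(t)),\qquad\Delta_k\leqslant G\psi(d_k(t^*)).\tag{5.10}$$
For $0<\eta\leqslant1$ let $\Lambda=\Lambda(\eta)=5G\sqrt{\log(500eG/\eta)}$. Considering $s\leqslant\eta/(500G)$ and $s>\eta/(500G)$ separately, we get
$$5G\psi(s)\leqslant\max\{\eta/100,\ \Lambda s^{3/2}\},\qquad0\leqslant s\leqslant1.\tag{5.11}$$

The next two lemmas hold for both versions. The first says that the error is small once $z_k$ is large. The second finds a step at which $z_k$ is large.

LEMMA 5.1. *If $\epsilon_k\geqslant\eta$ and $z_k\geqslant10\Lambda$, then*
$$d_k(t^*)^{3/2}\leqslant20\epsilon_k/z_k,\qquad\Delta_k\leqslant\max\{\eta/500,\ 4\Lambda\epsilon_k/z_k\}.$$

*Proof.* For every $t$,
$$\tfrac15z_kd_k(t)^{3/2}\leqslant\mu_k(t)-M_k+\epsilon_k.$$
In the mean version, at a minimizer of $\mu_k$ this gives $\Lambda d_k^{3/2}\leqslant\epsilon_k/2$. So $M_k\geqslant M-\epsilon_k/2$ by (5.10) and (5.11). The same bound is trivial in the record version. Taking $t=t^*$ and $d=d_k(t^*)$, we obtain
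$$\tfrac15z_kd^{3/2}\leqslant\eta/100+\Lambda d^{3/2}+\tfrac32\epsilon_k.$$
This proves the first inequality. The second follows from it by (5.10) and (5.11). ∎

LEMMA 5.2. *Let $p,N\geqslant1$. Suppose that $\Delta_p\leqslant\eta/2$, that $\epsilon_k\geqslant\eta$ for $p\leqslant k\leqslant p+N$, and that $Q=(N/I(\eta))^{3/2}\geqslant100\Lambda$. Then $z_k\geqslant Q/10$ for some $k$ with $p\leqslant k\leqslant p+N$.*

*Proof.* Two of the points $t_{p+1},\ldots,t_{p+N+1}$ enclose an interval over which the integral of $W^{-2/3}$ is at most $I(\eta)/N$. Let $t=t_{k+1}$ be the later of the two, and put $\delta=\delta_k$. The enclosed interval contains $[t-\delta,t]$ or $[t,t+\delta]$.

Since $0$ and $1$ have been observed, $[t-\delta,t+\delta]\subset[0,1]$. For $|s|\leqslant\delta$, Taylor's formula and (5.11) give
$$W(t+s)\leqslant W(t+s)+W(t-s)\leqslant2W(t)+2G\psi(\delta)\leqslant3W(t)+\Lambda\delta^{3/2}.$$
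The bound on the integral now yields $Q\delta^{3/2}\leqslant3W(t)+\Lambda\delta^{3/2}$, and hence $Q\delta^{3/2}\leqslant4W(t)$.

By (5.10) and (5.11), $|\mu_k(t)-Y(t)|\leqslant W(t)/25$. Also $M_k\leqslant M+\eta/2$. Therefore
$$\mu_k(t)-M_k+\epsilon_k\geqslant W(t)-W(t)/25-\eta/2\geqslant\tfrac25W(t),$$
and $z_k\geqslant\frac25W(t)\delta^{-3/2}\geqslant Q/10$. ∎

THEOREM 5.3. *There is an absolute constant $A_0$ such that the following holds. Consider one of the cases*

(i) *the record version with $\epsilon_n=A/\big(n\sqrt{\log(n+1)}\big)$, $A\geqslant A_0$;*

(ii) *the record version with $\epsilon_n=An^{-a}$, $A>0$, $0<a\leqslant1$;*

(iii) *the mean version with $\epsilon_n=An^{-a}$, $A>0$, $0<a<3/2$.*

*Then for all large $n$, with constants depending on the sequence,*
$$c\,\epsilon_n\Big(\frac{\log n}n\Big)^{3/2}\leqslant E\Delta_n\leqslant C\,\epsilon_n\Big(\frac{\log n}n\Big)^{3/2}.$$
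*In particular, in case* (i) *the mean error has the order $n^{-5/2}\log n$ of Theorem 4.4.*

*Proof.* Put $\eta=\epsilon_n$. The lower bound follows from Theorem 4.3.

Choose $C_0$ so that $E[G;\,G>G_n]=O(n^{-3})$ for $G_n=C_0\sqrt{\log n}$, and let $A_0=30C_0$. Since $\Delta_n\leqslant G$, it suffices to work on the event $\{G\leqslant G_n\}$. There $\Lambda=O(\log n)$, and all the estimates below are uniform.

We first find $k\leqslant n/2$ such that
$$\delta_k\leqslant x,\qquad\mu_k(t_{k+1})-M_k+\epsilon_k\geqslant\epsilon_k/4,\tag{5.12}$$
where $x=n^{-4/5}$ in cases (i) and (ii), and $x=3/n$ in case (iii). In case (iii) the second inequality always holds, and (2.3) supplies $k$.

In the other cases give weight $\epsilon_k$ to each index with $n^{9/10}\leqslant k\leqslant n/2$, and let $S$ be the total weight. For large $n$ we have $S\geqslant3G_n$. Indeed, $S\geqslant c\log n$ in case (ii), while in case (i)
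$$S\sim2(1-\sqrt{0.9})A\sqrt{\log n},\qquad2(1-\sqrt{0.9})>0.1.$$
The indices with $m_k-m_{k+1}>\epsilon_k/2$ have weight at most $2|M|\leqslant2S/3$. By (2.3), those with $\delta_k>x$ have weight at most $n^{4/5}\epsilon_{\lceil n^{9/10}\rceil}=o(S)$. Some index is of neither kind, and for it
$$\mu_k(t_{k+1})-m_k+\epsilon_k\geqslant\epsilon_k/2-5G\psi(x)\geqslant\epsilon_k/4.$$

By (5.12), $z_k\geqslant\epsilon_k/(4x^{3/2})$. In every case $\Lambda x^{3/2}=o(\eta)$, so Lemma 5.1 applies and gives $\Delta_k\leqslant\eta/2$.

Next take $p=\lfloor n/2\rfloor$ and $N=n-p$. Since $I(\eta)\leqslant\eta^{-2/3}$, we have $Q\geqslant\eta(n/2)^{3/2}\geqslant100\Lambda$ for large $n$. Also $\epsilon_p\leqslant C\eta$. Lemmas 5.2 and 5.1 therefore give
$$d_n(t^*)\leqslant H:=C\eta^{2/3}I(\eta)/n.$$
As $t^*$ is an endpoint or $X(t^*)=0$, it follows that $\Delta_n\leqslant H\Omega(H)$.

Finally, put $h=\eta^{2/3}(\log n)/n$. Lemma 4.1 gives $\|H\|_2\leqslant Ch$. By the inequalities of Hölder and Chebyshev,
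$$\begin{aligned}E[H\Omega(H)]&\leqslant hE\Omega(h)+\sum_{j\geqslant1}2^jh\,\|\Omega(2^jh)\|_8\,P(H>2^{j-1}h)^{7/8}\\&\leqslant Ch^{3/2}\sum_{j\geqslant0}2^{3j/2-7j/4}\leqslant Ch^{3/2}.\end{aligned}$$
This is the upper bound. ∎

The sequence $0.05/\sqrt n$ used in the experiments of Calvin and Žilinskas thus gives mean error of exact order $n^{-2}(\log n)^{3/2}$ in both versions.

## 6. Cyclic Sequence $\epsilon_n$

Gutmann (2001) cycles through target values in his radial basis function method, and Jones (2001) recommends using several targets in the P-algorithm. This idea removes the barrier of Theorem 4.4.

Form $\{\epsilon_n\}$ from consecutive cycles $j=1,2,\ldots$. Cycle $j$ consists of $j$ blocks, and in block $i$ the value $8^{-i}$ is repeated $j^3+1$ times.

THEOREM 6.1. *For the record version with this sequence, almost surely $\Delta_n\leqslant\exp(-n^{1/5})$ for all large $n$.*

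*Proof.* By Theorem 3.2, $\Delta_n\to0$ almost surely. By Lemma 4.1, $P(I(8^{-j})>j^2)\leqslant Cj^{-2}$. Also $\Lambda(8^{-j})=O(\sqrt j)$ almost surely. By the Borel–Cantelli lemma, almost surely every sufficiently late cycle $j$ starts with error at most $1/16$ and satisfies
$$\big(j^3/I(8^{-i})\big)^{3/2}\geqslant j^{3/2}\geqslant640\,\Lambda(8^{-i}),\qquad i\leqslant j.$$

Apply Lemmas 5.2 and 5.1 to block $i$, with $\eta=8^{-i}$ and $N=j^3$. If the block starts with error at most $\eta/2$, it ends with error at most $\eta/16$, which is the hypothesis for the next block. So the error after cycle $j$ is at most $8^{-j}$.

For large $j$, every index $n$ in cycle $j+1$ satisfies $n\leqslant j^5$. Hence $\Delta_n\leqslant8^{-j}\leqslant\exp(-n^{1/5})$. ∎

## Appendix

Here we prove Lemma 4.1. We use the following theorem of Goldman (1971) and Isozaki and Watanabe (1994), which is stated in Aurzada and Simon (2015, Section 3.2): for the integrated Wiener process on $[0,\infty)$,
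$$P(Y(s)\geqslant-1,\ s\leqslant T)\sim cT^{-1/4},\qquad T\to\infty.$$
We split the path near its minimum, as Majumdar, Rosso and Zoia (2010) do to find the distribution of $t^*$. For the Wiener process, the expected number of nearly optimal grid points was bounded by Grill, Valko and Munos (2018).

With positive probability, $Y\geqslant-1$ on $[0,1]$, $Y(1)\geqslant0$ and $X(1)\geqslant1$. The Markov property at time $1$ therefore gives $P(Y(s)\geqslant-1-s,\ s\leqslant T)\leqslant CT^{-1/4}$ for all $T>0$. Rescaling time by $9\lambda^2h$, we obtain for $\lambda\geqslant1$
$$P\big(Y(s)\geqslant-3\lambda(h^{3/2}+h^{1/2}s),\ s\leqslant T\big)\leqslant C\lambda^{1/2}(h/T)^{1/4}.\tag{A.1}$$

The bounds on $|L_h|$ and $\Omega(h)$ are trivial for $h\geqslant1$. Both quantities increase with $h$, so we may take $h=1/m$ with $m$ an integer. For $1\leqslant i\leqslant m$, let $\mathcal E_i$ be the event that $L_h$ meets $[(i-1)h,ih]$, and put
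$$[a_i,b_i]=[(i-2)h,(i+1)h]\cap[0,1],\qquad R_i=1+h^{-1/2}\operatorname{osc}(X;[a_i,b_i]).$$
Then $P(R_i\geqslant\lambda-1)\leqslant Ce^{-c\lambda^2}$, and
$$|L_h|\leqslant h\sum_i1_{\mathcal E_i},\qquad\Omega(h)^8\leqslant h^4\sum_iR_i^81_{\mathcal E_i}.\tag{A.2}$$
The terms with $i\leqslant2$ or $i\geqslant m-1$ have bounded moments, and there are at most four of them. We may thus restrict attention to $3\leqslant i\leqslant m-2$.

Suppose that $\mathcal E_i$ occurs and $R_i<\lambda$. Take $t\in L_h\cap[(i-1)h,ih]$. Then $Y(t\pm h)-Y(t)\geqslant-h^{3/2}$. By the mean value theorem, $X$ takes on $[a_i,b_i]$ both a value at least $-h^{1/2}$ and a value at most $h^{1/2}$. Hence
$$|X|\leqslant\lambda h^{1/2},\qquad0\leqslant Y-M\leqslant3\lambda h^{3/2}\qquad\text{on }[a_i,b_i].\tag{A.3}$$
The following two events therefore occur:
$$\begin{aligned}U_i:\quad&|X(a_i)|\leqslant\lambda h^{1/2},\text{ and for all }s\leqslant a_i/2,\\&Y(a_i-s)-Y(a_i)+sX(a_i)\geqslant-3\lambda(h^{3/2}+h^{1/2}s);\\V_i:\quad&\text{for all }s\leqslant1-b_i,\\&Y(b_i+s)-Y(b_i)-sX(b_i)\geqslant-3\lambda(h^{3/2}+h^{1/2}s).\end{aligned}$$
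The two processes in $s$ are integrated Wiener processes. The first is determined by the increments of $X$ on $[a_i/2,a_i]$, and given these increments $X(a_i)$ is normal with variance $a_i/2$. By (A.1),
$$P(U_i)\leqslant C\lambda^{3/2}i^{-3/4},\qquad P(V_i)\leqslant C\lambda^{1/2}(m+1-i)^{-1/4}.$$

The events $U_i$, $V_i$ and the variable $R_i$ depend on increments over disjoint intervals, so they are independent. Summing over the cases $\lambda-1\leqslant R_i<\lambda$, $\lambda=2,3,\ldots$, gives
$$P(\mathcal E_i)\leqslant E[R_i^8;\mathcal E_i]\leqslant Cw_i,\qquad w_i=i^{-3/4}(m+1-i)^{-1/4}.$$
Since $\sum_iw_i\leqslant C$, the bound on $\Omega(h)$ follows from (A.2).

Now let $i+4\leqslant j\leqslant m-2$. Suppose that $\mathcal E_i\cap\mathcal E_j$ occurs and $\lambda-1\leqslant\max(R_i,R_j)<\lambda$. Then $U_i$ and $V_j$ occur, and by (A.3),
$$|X(a_j)|\leqslant\lambda h^{1/2},\qquad|Y(a_j)-Y(b_i)|\leqslant3\lambda h^{3/2}.$$
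The transition density of $(X,Y)$ over a time $u$ is at most $\sqrt3/(\pi u^2)$, and $a_j-b_i\geqslant(j-i)h/4$. Given the path up to $b_i$, the last event thus has probability at most $C\lambda^2(j-i)^{-2}$. Conditioning successively at $b_j,a_j,b_i,a_i$ and summing over $\lambda$, we get
$$P(\mathcal E_i\cap\mathcal E_j)\leqslant C\sum_{\lambda\geqslant2}\lambda^4e^{-c\lambda^2}\,i^{-3/4}(j-i)^{-2}(m+1-j)^{-1/4}\leqslant Cw_i(j-i)^{-7/4}.$$
The last step uses $m+1-i\leqslant(m+1-j)(1+j-i)$. Pairs with $|i-j|\leqslant3$ contribute at most $7\sum_iP(\mathcal E_i)$. Hence $E(\sum_i1_{\mathcal E_i})^2\leqslant C$, which proves the bound on $|L_h|$.

Next put $h_j=2^j\eta^{2/3}$, and let $J$ be the first index with $h_J\geqslant1$. Dividing $[0,1]$ according to the sets $L_{h_j}$ gives
$$I(\eta)\leqslant1+2\sum_{j=0}^J|L_{h_j}|/h_j.$$
Therefore $\|I(\eta)\|_2\leqslant C\log(1/\eta)$.

Finally, on $B$ we have $X(t^*)=0$. On one side of $t^*$ there is an interval of length $1/2$ inside $[0,1]$, and at distance $s$ on that side $Y-M\leqslant s\Omega(s)$. Put
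$$\ell=\int_{\eta^{2/3}}^{1/2}\frac{ds}s\geqslant\tfrac13\log(1/\eta),\qquad\xi=\frac1\ell\int_{\eta^{2/3}}^{1/2}\frac{\Omega(s)}{\sqrt s}\,\frac{ds}s.$$
By Jensen's inequality, on $B$,
$$I(\eta)\geqslant\int_{\eta^{2/3}}^{1/2}\Big(1+\frac{\Omega(s)}{\sqrt s}\Big)^{-2/3}\frac{ds}s\geqslant\ell\,(1+\xi)^{-2/3}.$$
Since $E\xi\leqslant C$ uniformly in $\eta$, Markov's inequality gives the last assertion of Lemma 4.1. ∎
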